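\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}

\title{\textbf{The Unrestricted Uniformed Patroller Game\\ on Networks of Sublinear Diameter}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the \textit{uniformed patroller game}, an \textit{Attacker} waits at a node, watches the visits of a \textit{Patroller}, and chooses when to start an attack lasting $m$ periods. The game has been solved for Markovian Patrollers on stars and a few other special networks. We allow an arbitrary random patrol, judge it by the Attacker's most favorable history of observations, and find the asymptotic value on all networks with $n$ nodes and diameter $o(n)$. For $2\le m=o(n)$ it is $(m-1)/\tau$, where $\tau$ is the length of a shortest fractional tour. On these networks a uniform asymptotically reduces the interception probability by a factor of at most $2m/(m-1)$, and this is sharp. If the Attacker sees to a fixed distance $r$, with $m\ge r+2$ fixed and degrees bounded, the value is asymptotic to the reciprocal of the optimum of a covering linear program. On square grids this gives $(m-1-r)/n$. Finally, we disprove the conjecture that a Markovian Patroller should always reflect at leaves, for the game with no bound on the Attacker's delay.
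\end{abstract}

\section{Introduction}\label{sec:intro}

A guard who can be recognized faces two conflicting demands. He should cover the ground efficiently, which suggests a short tour. He should also reveal little to someone who watches him pass, which suggests a random walk. A fixed tour tells the observer exactly when she is safe, while a random walk may spend most of its time revisiting the same places. We show that on a network whose diameter is small relative to its size, he can meet both demands almost perfectly.

In the patrolling game of \citet{AMP}, an Attacker needs $m$ consecutive periods at a node of her choice, and a Patroller walking on the network wins if he visits that node meanwhile. \citet{AK} gave the Patroller a uniform, so that the Attacker sees him when he is at her node and can time her attack accordingly. They restricted him to symmetric Markov chains, solved the game on complete graphs and, for various $m$, on stars, and treated some small networks numerically. \citet{ACK} completed the Markovian solution of the star. Alpern and Katsikas proposed two extensions: to allow the Patroller arbitrary mixtures of walks, and to let the Attacker see beyond her own node. They also conjectured that a Markovian Patroller should always reflect at leaves.

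We solve both extensions asymptotically for networks with $n$ nodes and diameter $o(n)$. With the original uniform and $m=o(n)$, the value is asymptotic to $(m-1)/\tau$, where $\tau$ is the length of a shortest fractional tour. Within this class, $\tau=n$ for Hamiltonian networks and $\tau=2(n-1)$ for trees, and for these two families we find the asymptotic value for every $m$. With greater vision we assume that the attack duration and the radius of vision are fixed and that the field of view has bounded size. The value is then given by a linear program in which a visit counts only if it comes soon after the Patroller is first seen. Long lines and circles, including the subway train that motivated Alpern and Katsikas, have linear diameter, and for them we determine the value only up to a constant factor.

The near-optimal patrol is simple to describe. The Patroller follows efficient routes and restarts them at memoryless random times. This protects a node from which he has long been absent. Much more rarely he turns around and retraces his own trail. One such move protects all recently visited nodes together, and so its cost is negligible.

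Without a uniform, the game has been solved on lines by \citet{PALM}, and its continuous version on trees by \citet{BL}. \citet{Lin} showed that visibility costs nothing when patrollers are dispatched one after another around a perimeter. Locally observing adversaries also appear in \citet{DGB}, who maximize the entropy of return times of a Markov chain, and in \citet{Yang}, who use randomized travelling salesman tours. An Attacker who always sees the Patroller is studied by \citet{BGA}, \citet{Braz} and \citet{DPB}, and the benefit of hidden memory by \citet{John}. Such an Attacker wins outright once the diameter is at least $m$, whereas our results apply already for $m=2$. Two of our ingredients have precedents. Random reversals of direction were used on perimeters by \citet{AKK}, and our patrol for long attacks adapts the modular strategies of \citet{Braz}.

Section \ref{sec:model} gives the model and states the two main theorems. Sections \ref{sec:upper} and \ref{sec:lower} prove the first of them. Section \ref{sec:zero} proves the second and finds the cost of a uniform. Section \ref{sec:vision} evaluates greater vision on grids and trees, Section \ref{sec:reflect} disproves the reflection conjecture, and Section \ref{sec:end} concludes.

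\section{Formal Model}\label{sec:model}

Let $Q$ be a connected undirected network with $n\ge2$ nodes and diameter $\Delta$. In a \textit{walk}, consecutive nodes are equal or adjacent. The length $|W|$ of a walk is its number of steps. A \textit{patrol} is a random infinite walk $X_0,X_1,\dots$ with an arbitrary distribution, which is known to the Attacker.

Let $r\ge0$ be the radius of vision, and let $B_v$ be the set of nodes within distance $r$ of $v$. In period $t$, an Attacker at $v$ observes $X_t$ if $X_t\in B_v$ (a \textit{sighting}), and otherwise observes only that $X_t\notin B_v$. The original uniform is the case $r=0$. An attack started in period $t$ is intercepted if $v\in\{X_t,\dots,X_{t+m-1}\}$. We assume that
\[
k:=m-1-r\ge1,
\]
since otherwise every attack started with the Patroller out of sight succeeds.

The \textit{guarantee} of a patrol is the infimum of
\[
\Pr\bigl(v\in\{X_t,\dots,X_{t+m-1}\}\mid\cH\bigr)
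\]
over all nodes $v$, periods $t$, and histories $\cH$ of observations at $v$ in periods $0,\dots,t$ that have positive probability. The \textit{value} $U_r(Q,m)$ is the supremum of the guarantees of all patrols.

\begin{remark}
One could instead require the patrol to be stationary and ergodic, as the Markov chains of \citet{AK} are, and require the Attacker to attack at an almost surely finite stopping time. She cannot then get below the guarantee, but she can approach it. Indeed, suppose that a history $\cH$ has interception probability $p'<p$. Let $I_t$ indicate that her latest observations at time $t$ form the pattern $\cH$, let $G_t$ indicate that an attack at $t$ would be intercepted, and let $\pi_t$ be the expectation of $G_t$ given her observations up to $t$. Along each residue class modulo $m$, the variables $I_t(G_t-\pi_t)$ are bounded martingale differences, so their averages tend to zero. The averages of $I_t$ and $I_tG_t$ tend to $\Pr(\cH)$ and $p'\Pr(\cH)$. Hence almost surely $\pi_t<p$ for some $t$, and she attacks at the first such time. Our upper bounds hold for all patrols and our constructions are stationary and ergodic, so the results hold in both formulations.
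\end{remark}

\subsection{Covers and the main results}

Choose any node $o$ as the \textit{base}. A \textit{round} is a walk from $o$ to $o$, and a \textit{target} is a node $v$ with $o\notin B_v$. (The other nodes can still be attacked.) If a round $W$ first enters $B_v$ at time $e$ and first visits the target $v$ at time $f$, its \textit{score} at $v$ is
\[
s_v(W)=\max\{0,\;m-1-(f-e)\}.
\]
The score is $0$ if $W$ does not visit $v$. Thus $s_v(W)$ counts the integers $i$ with $i<e$ and $f\le i+m-1$. These are the starting times of attacks that begin before the first sighting and are intercepted. Since $f-e\ge r$, we have $s_v(W)\le k$.

A \textit{cover} assigns weights $\omega_W\ge0$ to finitely many rounds so that $\sum_W\omega_Ws_v(W)\ge1$ for every target $v$. Its \textit{cost} is $\sum_W\omega_W|W|$. Let $\sigma=\sigma_r(Q,m)$ be the least cost of a cover. Only one shortest round with each vector of scores is needed, so this is a finite linear program.

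All asymptotic statements refer to a sequence of networks with $\Delta=o(n)$ and arbitrary bases.

\begin{theorem}\label{thm:main}
Fix $r\ge0$, $m\ge r+2$ and $b\ge1$. If $\Delta=o(n)$ and $|B_v|\le b$ for every node $v$, then
\[
U_r(Q,m)\sim\frac{1}{\sigma_r(Q,m)}.
\]
This value is asymptotically attained by stationary ergodic patrols with finite memory.
\end{theorem}

For $r=0$ we can take $b=1$, so there is no restriction on degrees. In this case $\sigma=\tau/(m-1)$, where the \textit{fractional tour length} $\tau$ is the least cost of a weighted family of rounds that visits every target with total weight at least $1$. Let $\kappa$ be the length of a shortest closed walk through all the nodes. Then $n\le\tau\le\kappa\le2(n-1)$. For $r=0$ we can also let $m$ grow.

\begin{theorem}\label{thm:zero}
Suppose that $\Delta=o(n)$, and let $m\ge2$ depend on $n$.
\begin{enumerate}
\item[(a)] If $m=o(n)$, then $U_0(Q,m)\sim(m-1)/\tau$.
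\item[(b)] For arbitrary $m$,
\[
(1-o(1))\min\Bigl\{1,\frac{m-1}{\kappa}\Bigr\}\le U_0(Q,m)\le(1+o(1))\min\Bigl\{1,\frac{m-1}{\tau}\Bigr\}.
\]
In particular, $U_0(Q,m)\sim\min\{1,(m-1)/n\}$ if the networks are Hamiltonian, and $U_0(Q,m)\sim\min\{1,(m-1)/(2n)\}$ if they are trees.
\end{enumerate}
\end{theorem}

Throughout we write $T=\lceil\sqrt{n\Delta}\,\rceil$, so that $\Delta=o(T)$ and $T=o(n)$.

\subsection{Probes}

We need a way to turn a walk that passes near a node into one that goes straight to it. Put $a=2r+1$ and $q=b^2$. Each ball $B_v$ meets $B_u$ for at most $q-1$ other nodes $u$. We can therefore color the nodes with $q$ colors so that nodes of the same color have disjoint balls.

Given a walk $W=(w_0,\dots,w_\ell)$ and a color $c$, the \textit{probe} $W^c$ is the following walk of length $a\ell$. It is at $w_i$ at time $ai$. For $i<\ell$, if $w_i\in B_v$ for a node $v$ of color $c$, it uses the next $2r$ periods to go by a shortest path to $v$, come back, and wait out any time left. Otherwise it waits at $w_i$ for $2r$ periods. Then it steps to $w_{i+1}$. For $r=0$ the probe is $W$ itself.

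Each detour stays in its own ball, and so misses all other balls of its color. This gives the following fact.

\begin{lemma}\label{lem:probe}
If $v$ has color $c$ and $W$ first enters $B_v$ at time $e<|W|$, then $W^c$ first enters $B_v$ at time $ae$ and is at $v$ at most $r$ periods later. In particular, if $v$ is a target and $W$ is a round meeting $B_v$, then $s_v(W^c)=k$.
\end{lemma}

The $q$ probes of a depth-first tour, with weight $1$ each, form a cover. On the other hand, there are at least $n-b$ targets, and $\sum_vs_v(W)\le k|W|$. Hence
\begin{equation}\label{eq:order}
(n-b)/k\le\sigma\le2qan.
\end{equation}

\section{The Attacker's Bound}\label{sec:upper}

In this section and the next, the assumptions of Theorem \ref{thm:main} are in force. We show first that a patrol with guarantee $p>0$ yields a cover of cost about $1/p$.

Let $A$ be the random round that follows a shortest path from $o$ to $X_0$ and returns along it. Let $W$ be the random round that follows the same path to $X_0$, continues with $X_1,\dots,X_{T+m}$, and returns to $o$ by a shortest path. Then $|A|\le2\Delta$ and $|W|\le\ell:=T+m+2\Delta$.

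Fix a target $v$. Let $N_v$ count the periods $t\in\{0,\dots,T-1\}$ such that there is no sighting up to and including $t$, and an attack started at $t$ is intercepted. Applying the guarantee to the histories with no sighting gives
\[
\E N_v\ge p\sum_{t=0}^{T-1}\Pr(X_0,\dots,X_t\notin B_v)\ge pT\bigl(1-\Pr(W\text{ meets }B_v)\bigr).
\]
We always have $N_v\le k$, and $N_v\le s_v(W)$ when $A$ misses $B_v$. Therefore
\begin{equation}\label{eq:cover}
1\le\frac{\E s_v(W)}{pT}+\frac{k\Pr(A\text{ meets }B_v)}{pT}+\Pr(W\text{ meets }B_v).
\end{equation}

Now assign weights to rounds by adding up the distribution of $W$ divided by $pT$, the distributions of the $q$ probes $A^c$ divided by $pT$, and the distributions of the $q$ probes $W^c$. By Lemma \ref{lem:probe} and \eqref{eq:cover}, this is a cover. So
\[
\sigma\le\frac{\ell+2qa\Delta}{pT}+qa\ell=\frac{1+o(1)}{p}+o(n),
\]
where the error terms do not depend on the patrol. In view of \eqref{eq:order}, we have proved one half of Theorem \ref{thm:main}.

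\begin{proposition}\label{prop:upper}
Under the assumptions of Theorem \ref{thm:main}, $U_r(Q,m)\le(1+o(1))/\sigma$.
\end{proposition}

\section{The Patroller's Strategy}\label{sec:lower}

The converse is harder. A cover only concerns an Attacker who has seen nothing, and only on average over her starting time. A patrol must protect every node, in every period, after every history.

\subsection{Short rounds}

Start with an optimal cover. We replace each round $W=(w_0,\dots,w_\ell)$ with $\ell>T$ by several shorter ones. For $0\le i<\lceil\ell/T\rceil$, let $A_i$ follow a shortest path from $o$ to $w_{iT}$ and return along it. Let $W_i$ take the same path to $w_{iT}$, follow $W$ until its time $\min\{\ell,(i+1)T+m\}$, and return to $o$ by a shortest path. Give the weight $\omega_W$ to each $W_i$ and to each probe $A_i^c$.

Suppose that $s_v(W)>0$, so that $f\le e+m-2$, and choose $i$ with $iT<e\le(i+1)T$. If $A_i$ misses $B_v$, then $s_v(W_i)=s_v(W)$. Otherwise some $A_i^c$ has score $k\ge s_v(W)$. So we still have a cover. The new rounds have total length at most
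\[
\ell+\lceil\ell/T\rceil(m+2\Delta+2qa\Delta)=(1+o(1))\ell,
\]
uniformly in $\ell>T$. Rounds of length zero can be discarded. We obtain:

\begin{lemma}\label{lem:short}
There is a cover of cost $\sigma'=(1+o(1))\sigma$ whose rounds have lengths between $1$ and $L:=T+m+2a\Delta$.
\end{lemma}

\subsection{Routes}

Fix $\varepsilon\in(0,1)$ and put
\[
M=\lceil\sqrt{nL}\,\rceil,\qquad J=L+a\Delta.
\]
Then $J=o(M)$ and $M=o(n)$. We take $n$ large enough that $J+m\le M$.

Let $\omega$ be the total weight of the cover in Lemma \ref{lem:short}. Draw independent rounds $R_1,R_2,\dots$, each equal to $W$ with probability $\omega_W/\omega$. Their mean length is $\mu=\sigma'/\omega$. Independently draw $Z$ from the equilibrium distribution of renewal theory,
\[
\Pr(Z=i)=\Pr(|R_1|>i)/\mu,\qquad 0\le i<L.
\]
For each node $x$ fix a shortest path $P_x$ from $x$ to $o$. The \textit{route} $Y^x$ follows $P_x$, waits at $o$ until time $\Delta+Z$, and then performs $R_1,R_2,\dots$. It stops at time $3M$.

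Call a node $v$ \textit{busy} if $Y^o$ meets $B_v$ by time $2M$ with probability at least $\varepsilon$. The same then holds for every $Y^x$. A node that is not busy must be a target. Say that a walk $(y_i)$ \textit{surprises $v$ at time $j$} if
\[
y_0,\dots,y_j\notin B_v\qquad\text{and}\qquad v\in\{y_{j+1},\dots,y_{j+m-1}\}.
\]

Suppose that $v$ is not busy and that $P_x$ misses $B_v$. For $0\le u\le M+m$, let $F_u$ be the event that a round starts at time $\Delta+u$ and all earlier rounds miss $B_v$. Writing $S_N=|R_1|+\dots+|R_N|$ and using the distribution of $Z$, we get
\begin{align*}
\Pr(F_u)&=\sum_{N\ge0}\Pr(R_1,\dots,R_N\text{ miss }B_v,\ Z=u-S_N)\\
&=\frac1\mu\sum_{N\ge0}\Pr(R_1,\dots,R_N\text{ miss }B_v,\ S_N\le u<S_{N+1})\ \ge\ \frac{1-\varepsilon}{\mu}.
\end{align*}
The inequality holds because $Y^o$ completes every round $R_N$ with $S_N\le u$ by time $\Delta+L+u\le2M$.

Now let $J\le j\le M$. Take a round $W$ of the cover and one of the $s_v(W)$ integers $i$ counted by its score. Since $-m<i<L$, the number $u=j-i-\Delta$ lies between $0$ and $M+m$. If $F_u$ occurs and the round starting at time $j-i$ is $W$, then $Y^x$ surprises $v$ at time $j$. This event has probability $\Pr(F_u)\,\omega_W/\omega\ge(1-\varepsilon)\omega_W/\sigma'$. Different pairs $(W,i)$ give disjoint events, because each pair specifies the first round to meet $B_v$ and its starting time. Summing over the pairs and using $\sum_W\omega_Ws_v(W)\ge1$ gives the following.

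\begin{lemma}\label{lem:route}
If $v$ is not busy, $P_x$ misses $B_v$, and $J\le j\le M$, then $Y^x$ surprises $v$ at time $j$ with probability at least $\lambda:=(1-\varepsilon)/\sigma'$.
\end{lemma}

\subsection{The patrol}

Put
\[
H=3aM,\qquad\theta=\frac{\ln(1/\varepsilon)}{M},\qquad\rho=\frac1{\sqrt{nM}},\qquad\beta=1-\theta-3\rho.
\]
Then $\rho=o(\theta)$ and $n\rho\to\infty$, while $\beta^{J+m}\to1$, $\beta^M\to\varepsilon$ and $\beta^{H+m}\to\varepsilon^{3a}$.

The Patroller carries a \textit{plan}, which is a finite walk from his current position. He stands still if it runs out. In each period $t$, being at $x=X_t$, he keeps his plan with probability $\beta$. Otherwise he discards it, whatever kind of plan it is, and adopts one of the following.
\begin{itemize}
\item \textit{Restart} (probability $\theta$). Follow a new copy of $Y^x$.
\item \textit{Delayed probe} (probability $\rho$). Choose a color $c$ and $w\in\{1,\dots,H\}$. Wait $w$ periods, then follow the probe of color $c$ of a new copy of $Y^x$.
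\item \textit{Backtrack} (probability $\rho$). Choose a color $c$ and $w\in\{0,\dots,a\}$. Wait $w$ periods, step to $X_{t-1}$, and follow the probe of color $c$ of the reversed trail $(X_{t-1},\dots,X_{t-H-1})$.
\item \textit{Dash} (probability $\rho$). Choose a color $c$. If $x\in B_v$ for a node $v$ of color $c$, go to $v$ by a shortest path. Otherwise stand still.
\end{itemize}
Colors and waiting times are chosen uniformly, and all random choices are independent of each other and of the past. The next step of his plan takes him to $X_{t+1}$.

His last $H+2$ positions, together with the unused part of his plan, form a finite Markov chain. We run it in equilibrium on one closed communicating class, with time indexed by all the integers. The resulting patrol is stationary and ergodic.

\subsection{The interception probability}\label{sec:cases}

Fix a node $v$, a period $t\ge0$, and a history $\cH$ of observations in periods $-H,\dots,t$. It suffices to treat such histories, since a history starting in period $0$ is a disjoint union of them. Let $C$ be the event that the attack started at $t$ is intercepted. For $s\le t$, let $\cH_s$ be the event that the observations agree with $\cH$ up to period $s$. Then
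\begin{equation}\label{eq:mono}
\Pr(\cH_s)\ge\Pr(\cH).
\end{equation}
We will exhibit plans, adopted in periods $s\le t$, that produce the rest of $\cH$ and then intercept the attack. Because of \eqref{eq:mono}, we never need to compute the Attacker's beliefs about the Patroller's position. A plan adopted in period $t-j$ is followed through period $t+m-1$ with probability at least $\beta^{j+m}$, independently of the plan and of the past.

\medskip\noindent
\textit{Case 1: there is a sighting in period $t$.} A dash in period $t$ with the color of $v$ reaches $v$ within $r$ periods. So
\begin{equation}\label{eq:c1}
\Pr(C\mid\cH)\ge\rho\beta^m/q.
\end{equation}

\medskip\noindent
\textit{Case 2: the last sighting is in a period $u$ with $t-H\le u<t$.} Write
\[
t-u-1=(a+1)i+w,\qquad i\ge0,\quad0\le w\le a,
\]
and put $s=u+1+i\le t$. On $\cH_s$ we have $X_s\notin B_v$, and the reversed trail $(X_{s-1},X_{s-2},\dots)$ first meets $B_v$ at its time $i<H$. Suppose that in period $s$ the Patroller backtracks, with wait $w$ and the color of $v$, and keeps to this plan. By Lemma \ref{lem:probe} he is next seen in period $s+w+1+ai=t+1$, and he reaches $v$ by period $t+1+r\le t+m-1$. So $\cH$ and $C$ both occur, and \eqref{eq:mono} gives
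\begin{equation}\label{eq:c2}
\Pr(C\mid\cH)\ge\frac{\rho\beta^{H+m}}{q(a+1)}.
\end{equation}

\medskip\noindent
\textit{Case 3: there is no sighting in periods $t-H,\dots,t$.} For $x\notin B_v$, let $\gamma_j(x)$ be the probability that a Patroller at $x$ adopts, in the current period, a restart or a delayed probe that surprises $v$ at time $j$. For $0\le j\le H$, consider the event that $\cH_{t-j}$ occurs, such a plan is adopted in period $t-j$, and no further plan is adopted before period $t+m-1$. These events are disjoint, and each is contained in $\cH\cap C$. By \eqref{eq:mono},
\begin{equation}\label{eq:sum}
\Pr(C\mid\cH)\ge\sum_{j=0}^{H}\beta^{j+m}\min_{x\notin B_v}\gamma_j(x).
\end{equation}

Suppose that $Y^x$ first enters $B_v$ at a time $e$ with $1\le e\le2M$, and that $ae\le j\le H$. Then the delayed probe with the color of $v$ and wait $w=j+1-ae\in\{1,\dots,H\}$ surprises $v$ at time $j$. This color and wait are chosen with probability $1/(qH)$.

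If $v$ is busy, it follows that $\gamma_j(x)\ge\varepsilon\rho/(qH)$ for all $x\notin B_v$ and $2aM\le j\le H$. There are more than $H/3$ such values of $j$, so
\begin{equation}\label{eq:c3}
\Pr(C\mid\cH)\ge\frac{\varepsilon\rho\beta^{H+m}}{3q}.
\end{equation}

If $v$ is not busy, take $J\le j\le M$. When $P_x$ misses $B_v$, Lemma \ref{lem:route} gives $\gamma_j(x)\ge\theta\lambda$. When $P_x$ meets $B_v$, we have $ae\le a\Delta\le j$ with certainty, so $\gamma_j(x)\ge\rho/(qH)$. This also exceeds $\theta\lambda$ for large $n$, because $\lambda=O(1/n)$ and $n\rho\to\infty$. Hence \eqref{eq:sum} gives
\begin{equation}\label{eq:c4}
\Pr(C\mid\cH)\ge\lambda\,\frac{\theta}{\theta+3\rho}\bigl(\beta^{J+m}-\beta^{M+m+1}\bigr)=\frac{(1-\varepsilon)^2+o(1)}{\sigma}.
\end{equation}

\medskip
The bounds \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} are of order $\rho$, so by \eqref{eq:order} they exceed $1/\sigma$ for large $n$. None of the bounds depends on $v$, $t$ or $\cH$. We summarize:

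\begin{proposition}\label{prop:lower}
Under the assumptions of Theorem \ref{thm:main}, for each fixed $\varepsilon\in(0,1)$ the patrol above has guarantee at least $((1-\varepsilon)^2-o(1))/\sigma$.
\end{proposition}

Since $\varepsilon$ is arbitrary, Propositions \ref{prop:upper} and \ref{prop:lower} prove Theorem \ref{thm:main}.

\section{The Original Uniform}\label{sec:zero}

We now take $r=0$, so that $k=m-1$, and prove Theorem \ref{thm:zero}.

A patrol with guarantee $p>0$ visits each node during periods $0,\dots,jk$ with probability at least $1-(1-p)^j$. Joining both ends of this part of the patrol to the base gives
\[
\tau\le\frac{jk+2\Delta}{1-(1-p)^j}.
\]
If $k\ge T$, take $j=1$ to get $p\le(1+o(1))k/\tau$. If $k<T$, take $j=\lceil T/k\rceil$ and use $(1-p)^j\le1/(1+jp)$ to get
\[
\tau\le2T+2\Delta+\frac kp\Bigl(1+\frac{2\Delta}{T}\Bigr).
\]
Again $p\le(1+o(1))k/\tau$. This proves the upper bounds in both parts of the theorem.

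\subsection{Short attacks}

Theorem \ref{thm:main} with $m=2$ gives a patrol that, after any history ending in absence, arrives in the next period with probability at least $p_0=(1-o(1))/\tau$. The same patrol intercepts an attack of duration $m$ with conditional probability at least
\begin{equation}\label{eq:iterate}
1-(1-p_0)^{m-1}.
\end{equation}
For $m=o(n)$ this is asymptotic to $(m-1)/\tau$, which proves part (a). As $\tau\le\kappa$, it also proves the lower bound in part (b) when $m\le T$.

\subsection{Long attacks}

Let $m>T$, so that $g=\lfloor(m/\Delta)^{1/3}\rfloor\to\infty$. Cut a shortest covering closed walk into $K=\lceil\kappa/(g\Delta)\rceil$ pieces of length at most $g\Delta$. Extend each piece to a round of length exactly $(g+2)\Delta$, waiting at the base if necessary. Divide time into slots of $G=g(g+2)\Delta=o(m)$ periods, and put $N=\lfloor(m-1)/G\rfloor-1$. Divide the rounds into $N$ classes of size at most $\lceil K/N\rceil$.

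At the start of slot $i$, the Patroller draws $g$ distinct rounds uniformly from class $i\bmod N$, and he then performs them. If the class has fewer rounds, he performs them all and waits. A uniformly random initial phase makes this patrol stationary and ergodic.

Every attack contains $N$ consecutive whole slots that begin after it has started. One of them serves a class with a round through the attacked node, and the draw for that slot is independent of the Attacker's observations. So the guarantee is at least $\min\{1,g/\lceil K/N\rceil\}$. Finally,
\[
\frac{\lceil K/N\rceil}{g}\le\frac{\kappa}{g^2\Delta N}+\frac2g=(1+o(1))\frac{\kappa}{m-1}+o(1),
\]
which gives the lower bound in part (b).

On a Hamiltonian network $\tau=\kappa=n$. On a tree rooted at $o$, a round that visits $v\ne o$ crosses the edge above $v$ at least twice, so $\tau=\kappa=2(n-1)$. This completes the proof of Theorem \ref{thm:zero}.

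\begin{remark}
In part (a), $\tau$ cannot be replaced by $\kappa$. Join $o$ to each of $K$ other nodes by three paths of length $\ell$, all internally disjoint, and let $K,\ell\to\infty$. Giving weight $1/2$ to every cycle shows that $\tau\le3K\ell$. A covering closed walk omits at most one edge of each path. By parity, in each triple there is a path whose edges are all used an even number of times. Hence $\kappa\ge4K(\ell-1)$.
\end{remark}

\subsection{The cost of a uniform}

Let $V(Q,m)$ be the value when the Attacker observes nothing. This is the game of \citet{AMP} with an unbounded horizon. An attack at a uniformly random node shows that $V\le\min\{1,m/n\}$, which we can compare with Theorem \ref{thm:zero}(b) using $\kappa<2n$.

For an extreme example, take the tree with $K\to\infty$ legs of length $\ell$ joined at a center, where $m=o(\ell)$. An unseen Patroller can tour the legs cyclically with a random phase, waiting $m$ periods at each leaf. The cycle has length $K(2\ell+m)$, and every node has two visits that are at least $m$ periods apart in both cyclic directions. So $V\ge2m/(K(2\ell+m))\sim m/n$, whereas $U_0\sim(m-1)/(2n)$. We have shown:

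\begin{proposition}\label{prop:price}
If $\Delta=o(n)$ and $m\ge2$ is arbitrary, then
\[
\frac{V(Q,m)}{U_0(Q,m)}\le(1+o(1))\frac{2m}{m-1}.
\]
The trees above attain this bound asymptotically. If the networks are also Hamiltonian, the bound improves to $(1+o(1))m/(m-1)$.
\end{proposition}

On the star with $n$ leaves, the Markovian values found by \citet{AK} are asymptotically $1/(4n)$ for $m=2$ and about $1.0944/n$ for $m=4$. Unrestricted memory raises them to $1/(2n)$ and $3/(2n)$. For fixed odd $m$, their random walk is asymptotically optimal among all patrols.

\begin{remark}
Without any assumption on the diameter, Section \ref{sec:cases} still gives the order of magnitude. For $r=0$ and $m=2$, take $M=n$, $\theta=0$ and $\rho=1/(24n)$, and let $Y^x$ be a depth-first tour from $x$ followed by waiting. Every node is then busy with $\varepsilon=1$, and $\beta^{H+2}\ge1/2$. So \eqref{eq:c1}, \eqref{eq:c2} and \eqref{eq:c3} give a guarantee of at least $1/(144n)$. By \eqref{eq:iterate}, $U_0(Q,m)$ has order $\min\{1,m/n\}$ on every network, including the line and the circle.
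\end{remark}

\section{An Attacker with Greater Vision}\label{sec:vision}

We now solve the covering program on two families of networks.

\subsection{The square grid}

Let $Q$ be the $N\times N$ grid, so that $n=N^2$, with the base in the first row and column. For $i=1,\dots,r+1$, consider the round that goes down the first column to row $i$, sweeps rows $i,\ i+(r+1),\ i+2(r+1),\dots$ in alternating directions, and then returns along the boundary. It passes from row to row in the two outer columns. These $r+1$ rounds have total length $n+O(N)$.

Let $v$ be more than $r$ steps from both outer columns. The round that sweeps the row of $v$ first enters $B_v$ along that row, and so has score $k$ at $v$. Give each of these rounds weight $1/k$. The ball of every remaining target meets the boundary cycle, so the $q$ probes of that cycle cover these targets at cost $O(N)$. Hence $\sigma\le n/k+O(N)$, which matches the lower bound in \eqref{eq:order}. Theorem \ref{thm:main} now shows that each unit of vision is worth one period of attack time.

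\begin{proposition}
For fixed $r\ge0$ and $m\ge r+2$, the square grid with $n$ nodes has $U_r(Q,m)\sim(m-1-r)/n$.
\end{proposition}

\subsection{Trees}

On trees, vision can be worth much more. Take $r=1$ and $m=3$, and root a tree with $n\ge3$ nodes at a leaf $o$. A round scores $1$ at a target if it goes there immediately after its first arrival at the target's parent, and it scores $0$ otherwise. For $v\ne o$, let $y_v$ be the largest number of children of $v$ or of any descendant of $v$, with $y_v=1$ at leaves.

A round scores at no more than one child of any node. So in a cover, the rounds visiting a node $u\ne o$ have total weight at least its number of children, and at least $1$. These rounds also visit every ancestor of $u$. Thus $v$ is visited with weight at least $y_v$, and $\sigma\ge2\sum_{v\ne o}y_v$.

Conversely, give the child of $o$ a set of labels whose size is its $y$-value, and work down the tree. When $u$ has received a set $I_u$ of $y_u$ labels, choose distinct labels $i_v\in I_u$ for its children $v$, and sets $I_v\subseteq I_u$ of size $y_v$ with $i_v\in I_v$. For each label $i$, take with weight $1$ a depth-first tour of $\{o\}\cup\{v:i\in I_v\}$. At each node let it go first to the child with $i_v=i$, if there is one. Every target $v$ scores in tour $i_v$, and the total length is $2\sum_{v\ne o}y_v$. Hence:

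\begin{proposition}
For trees of bounded degree and diameter $o(n)$, $U_1(Q,3)\sim1/\bigl(2\sum_{v\ne o}y_v\bigr)$.
\end{proposition}

On a complete binary tree, seeing the adjacent nodes thus reduces the value from about $1/n$ to about $1/(3n)$. Suppose instead that there are $o(n)$ leaves, no node has more than $d$ children, and every parent of a leaf has exactly $d$. The value then falls to about $1/(2dn)$. So, in contrast with Proposition \ref{prop:price}, no absolute constant bounds the cost of greater vision.

\section{Reflection at Leaves}\label{sec:reflect}

Here we return to the model of \citet{AK}, in which $r=0$ and the patrol is an irreducible Markov chain that respects the symmetries of the network. The Attacker chooses a node $v$ and a delay $d\ge1$, and we place no upper bound on $d$. For $m=2$ her attack is intercepted with probability
\[
\Pr\nolimits_v(\xi=d+1\mid\xi>d),
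\]
where $\xi$ is the first positive time at which the Patroller is at $v$, and the subscript denotes his starting node. Their Conjecture 1 asserts that it is always optimal to leave a leaf immediately.

Let $Q$ consist of a center and $K\ge2$ legs, each with a middle node and a leaf. We compare all reflecting chains with one that sometimes waits at leaves.

\subsection{Reflecting chains}

Take a chain that reflects at leaves and stays at the center with probability $\eta$. Suppose that it intercepts every attack with probability at least $p$.

An Attacker at a middle node who sees two consecutive absences knows that the Patroller left towards the center. The attack there with $d=2$ therefore gives
\begin{equation}\label{eq:d2}
p\le\frac{\eta}{1-(1-\eta)/K}\cdot\frac{1-\eta}{K}\le\frac{\eta(1-\eta)}{K-1}.
\end{equation}

Next consider a leaf $z$. The attacks at $z$ show that the chain killed at $z$, started from the adjacent node, survives $d$ steps with probability at most $(1-p)^d$. This killed chain is irreducible, so its largest eigenvalue is at most $1-p$. A chain on a tree is reversible. Let $A/K$ and $B/K$ be its stationary flows, in one direction, along an inner and an outer edge.

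Apply the Rayleigh principle to the function equal to $0$ at $z$, to $A/(A+B)$ at the neighbor of $z$, and to $1$ elsewhere. Its Dirichlet form is $AB/(K(A+B))$, and its stationary mean square is at least $1-1/K$. So
\[
(K-1)p\le(1/A+1/B)^{-1}.
\]
The stationary probabilities of the center, the middle nodes and the leaves are respectively $A/(1-\eta)$, at least $A+B$, and $B$. Thus $A(1+1/(1-\eta))+2B\le1$, and the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:ray}
(K-1)p\le\Bigl(\sqrt{1+1/(1-\eta)}+\sqrt2\Bigr)^{-2}.
\end{equation}
If $\eta\le1/8$, then \eqref{eq:d2} gives $(K-1)p\le7/64$. If $\eta\ge1/8$, then \eqref{eq:ray} gives $(K-1)p\le(\sqrt{15/7}+\sqrt2)^{-2}$. Both numbers are less than $0.121$.

\subsection{A chain that waits}

Now let the Patroller stay at every node with probability $0.01$, and otherwise move to a uniformly random neighbor. We claim that there is a fixed $j\ge2$ such that, for all large $K$ and every attack node $v$,
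\begin{equation}\label{eq:flat}
\Pr\nolimits_x(\xi=j)\ge0.123/K\qquad\text{for all }x\ne v.
\end{equation}
If $v$ is the center, or $x$ is in the leg of $v$, he can wait and then walk directly to $v$. For fixed $j$ this has probability bounded below independently of $K$, which suffices.

In the remaining case, let $\phi(i)$ be the probability that, starting from the middle node of the leg of $v$, he is first at $v$ at time $i\ge0$ without having visited the center. The function $\phi$ does not depend on $K$, and $\sum_i\phi(i)\ge1/2$. His distance from the center is an aperiodic Markov chain, also independent of $K$, with stationary distribution $(1/4,1/2,1/4)$. Given this chain, he chooses a leg independently and uniformly at each departure from the center. Therefore
\[
\Pr\nolimits_x(\xi=j)\ge\Bigl(1-\frac1K\Bigr)^{j}\,\frac{0.99}{K}\sum_{i=0}^{j-1}\Pr\nolimits_x(X_{j-1-i}\text{ is the center})\,\phi(i).
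\]
For each of the three possible starting distances, the sum tends to a limit of at least $1/8$ as $j\to\infty$. Since $0.99/8>0.123$, we obtain \eqref{eq:flat} by taking first $j$ and then $K$ large.

For a delay $d\ge j$, the Markov property at time $d+1-j$ gives
\[
\Pr\nolimits_v(\xi=d+1)\ge\frac{0.123}{K}\Pr\nolimits_v(\xi>d+1-j)\ge\frac{0.123}{K}\Pr\nolimits_v(\xi>d).
\]
For $d<j$, he can step from $v$ to a neighbor other than the center, wait $d-1$ periods, and step back. This again has probability bounded below independently of $K$. We have established the following.

\begin{proposition}
Let $m=2$, allow all delays, and let $Q$ have $K$ legs of length two. For all sufficiently large $K$, every symmetric irreducible Markov chain that reflects at leaves admits an attack intercepted with probability less than $0.121/(K-1)$. The chain that waits at every node with probability $0.01$ intercepts every attack with probability at least $0.123/K$, which is larger. Hence Conjecture 1 of \citet{AK} is false for the game with unbounded delay.
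\end{proposition}

\section{Conclusion}\label{sec:end}

On networks of sublinear diameter, the uniformed patroller game with short attacks reduces asymptotically to a static covering problem. The upper bound uses only attacks made before the first sighting. The matching patrol shows that the Attacker can be prevented from gaining anything more, to first order, however long she watches. With the original uniform, the cost of being seen is one period of attack time on Hamiltonian networks, and at most a further factor of two on the other networks of this class.

Several questions remain. On the line and the circle, a restart can take as long as a fixed fraction of a tour, and we do not know the leading constant in the value. We also do not know the asymptotic value when $m$ is proportional to $n$ and $\tau$ is substantially smaller than $\kappa$, or when the Attacker's field of view is unbounded. Finally, our Patroller remembers a long stretch of his trail, and it would be useful to know how much memory he really needs.

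\end{document}
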